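# The Sample Complexity of Kernel Learning Is Not Governed by Dimension or Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a kernel method can learn a class under every distribution even when the class has no low-dimensional or large-margin embedding. We construct classes on $N$ points for which every embedding, even a randomized and approximate one, needs dimension $\Omega(N^{1/3})$. Nevertheless, the hard-margin SVM with one fixed kernel has at most $31$ support vectors on every sample, and the Perceptron with binary features makes at most $14$ mistakes. Kamath, Montasser and Srebro (2020) asked whether probabilistic dimension and margin complexity capture the sample complexity of linear and kernel learning. For classification on finite domains, we prove that the answer is positive for linear learning and negative for kernel learning. We also determine, up to a logarithmic factor, the sample complexity of the best kernel method on sparse random classes. It follows that some classes of constant VC-dimension require a nearly linear number of examples with any kernel.

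## 1. Introduction

This paper studies the number of examples needed to learn a hypothesis class with a kernel method, when the kernel is tailored to the class but the data distribution is unknown.

The usual way to guarantee such learning is to embed the class into halfspaces, either in a low dimension or with a large margin. The usual way to argue that kernel methods cannot learn a class is to rule out these embeddings. Ben-David et al. (2002) did so for certain classes of constant VC-dimension. Such an argument shows that two sufficient conditions for learning fail. It does not show that the learning algorithm fails.

Kamath et al. (2020) made this distinction precise. They defined the true sample complexities $\mathrm{Lin}_\epsilon$ and $\mathrm{Ker}_\epsilon$ of linear and kernel learning with the best, possibly random, embedding. They also defined probabilistic versions $\mathrm{dc}_\epsilon$ and $\mathrm{mc}_\epsilon$ of the dimension and the inverse margin, which bound these sample complexities from above. In Section 3.3 of their paper they ask whether the bounds are tight for distribution-independent learning. A large margin implies a low probabilistic dimension, so the weakest positive answer would be that learnability implies a small $\mathrm{dc}_\epsilon$.

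We prove that this holds for linear learning and fails for kernel learning. Every class on a finite domain satisfies $\mathrm{dc}_{3\epsilon}\le \mathrm{Lin}_\epsilon$. On the other hand, there are classes on $N$ points with

$$\mathrm{Ker}_\epsilon(\mathcal H)\le \tilde O(\epsilon^{-6})\qquad\text{and}\qquad \mathrm{dc}_\epsilon(\mathcal H)\ge\Omega(\sqrt N). \tag{1}$$

A gap of this kind also occurs for standard algorithms with deterministic kernels. Our main result gives classes with $\mathrm{dc}_\epsilon(\mathcal H)\ge\Omega(N^{1/3})$, and a kernel, such that for every target and every distribution

$$\mathbb E[\text{error of the hard-margin SVM on } m \text{ examples}]\le \frac{31}{m+1}. \tag{2}$$

In view of Equation (2), one may ask whether kernel methods learn every class of bounded VC-dimension after all. They do not. Take $N$ random hypotheses on $N$ points, each positive on each point with probability $p=N^{-a}$, where $0<a<1$. The VC-dimension is bounded, and the dimension complexity is $\Theta(Np)$. We show that the best kernel method needs $1+Np^2$ examples, up to a factor of $O(\ln N)$.

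The proofs rest on the following ideas:

- The Perceptron sees only off-diagonal kernel values when it predicts on new points. These values can encode a finite geometry, while a large diagonal keeps the kernel positive definite.
- On a suitably graded kernel, the support vectors of the SVM are exactly the updates of an integer-valued online process.
- A random embedding can make one training example exhaust the norm budget, which forces every margin-error minimizer into a small class.
- When all separators of the sample generalize, the embedding lies close to a low-dimensional subspace that does not depend on the distribution.

### 1.1 Paper Structure

Section 2 reviews earlier work. Sections 3 and 4 contain definitions and basic tools, and Section 5 introduces the classes used in the separations. The upper bounds are proved in Section 6. Section 7 identifies two settings in which a low dimension is necessary, and Section 8 treats random classes. We conclude in Section 9. Three technical proofs are deferred to Appendix A.

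## 2. Related Work

Lower bounds on the dimension of exact embeddings, also called the sign-rank, come from counting (Alon et al., 1985; Ben-David et al., 2002) or from spectral arguments (Forster, 2002; Razborov and Sherstov, 2010). Alon et al. (2016) show that $N$ hypotheses on $N$ points with VC-dimension two have sign-rank $O(\sqrt N)$, and that $\Omega(\sqrt N/\ln N)$ is attained. Our lower bounds on $\mathrm{dc}_\epsilon$ follow their method of randomizing the incidences of a finite geometry (see also Hatami et al., 2022). These works concern representation rather than the error of a learning algorithm.

Lower bounds on the algorithms themselves use the fact that the output lies in the span of the sample (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). They fix one data distribution. For a fixed distribution, the dimension needed to approximate a class is bounded in terms of its VC-dimension and the accuracy, as Kamath et al. observe. This approach therefore cannot give a bound that grows with $N$ at constant VC-dimension. Our bound in Section 8 exploits the requirement that one kernel serve many distributions.

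Balcan et al. (2008) show that, for a fixed distribution, general similarity functions can be more expressive than large-margin kernels. Their learner builds features from unlabeled examples and uses $L_1$ regularization. We also use similarities that give no large margin, but we learn under all distributions and with the unmodified Perceptron and SVM.

Following questions of Feldman et al. (2026), dimension complexity has recently been separated from distribution-free statistical-query learning (Patel, 2026) and from learning by stochastic gradient descent (arXiv:2612.26136). Those results compare other learning models with fixed features. In our separation the successful learner is itself linear in fixed features.

Sabato et al. (2013) show that margin-error minimization can fail when the Gram matrix of a sample has a large smallest eigenvalue. They also analyze data that split into a low-dimensional part and a small-norm part. We use their eigenvalue argument and this type of decomposition in Section 7.2.

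## 3. Problem Setting and Definitions

Let $\mathcal X$ be a domain of $N$ points and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be non-empty. We identify a hypothesis with its set of positive points. For a distribution $D$ on $\mathcal X$, a target $h\in\mathcal H$ and a function $f:\mathcal X\to\mathbb R$, let

$$\mathrm{err}_{D,h}(f)=\mathbb P_{x\sim D}[h(x)f(x)\le0].$$

A sample $S$ consists of $m\ge1$ independent points $x_1,\dots,x_m\sim D$, labeled by $h$. An embedding $\varphi$ maps $\mathcal X$ to a Euclidean space, and we write $\mathrm{err}_{D,h}(w)$ for the error of $x\mapsto\langle w,\varphi(x)\rangle$. The law of a random embedding may depend on $\mathcal H$ and $\epsilon$, but not on $D$ or $h$, and the embedding is drawn independently of $S$. The next two definitions are due to Kamath et al. (2020).

**Definition 1.** The *probabilistic dimension complexity* $\mathrm{dc}_\epsilon(\mathcal H)$ is the least $d$ for which some random embedding into $\mathbb R^d$ satisfies $\mathbb E_\varphi\inf_w \mathrm{err}_{D,h}(w)\le\epsilon$ for all $D$ and $h$.

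The probabilistic margin complexity $\mathrm{mc}_\epsilon(\mathcal H)$ is the least $R$ for which the same holds in arbitrary dimension, with $\|\varphi(x)\|\le1$, with $\|w\|\le R$, and with the *margin error* $\mathbb P[h(x)\langle w,\varphi(x)\rangle\le1]$ in place of the error.

**Definition 2.** Consider the requirement that for all $D$ and $h$,

$$\mathbb E_{\varphi}\,\mathbb E_S\sup_{w\in \mathrm{ERM}(S)}\mathrm{err}_{D,h}(w)\le\epsilon .$$

$\mathrm{Lin}_\epsilon(\mathcal H)$ is the least $m$ for which some random embedding meets it, when $\mathrm{ERM}(S)$ is the set of all minimizers of the sample error. $\mathrm{Ker}_\epsilon(\mathcal H)$ is the least $m$ for which some uniformly bounded random embedding and some radius $R$ meet it, when $\mathrm{ERM}(S)$ is the set of minimizers of the sample margin error over $\|w\|\le R$.

The bound on the embedding can be set to one by rescaling $\varphi$ and $R$. For lower bounds we use a more permissive notion.

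**Definition 3.** $\mathrm{Span}_\epsilon(\mathcal H)$ is the least $m$ for which some random function $K:\mathcal X^2\to\mathbb R$ satisfies, for all $D$ and $h$,

$$\mathbb E_K\,\mathbb E_S\inf_{b,\alpha}\ \mathrm{err}_{D,h}\Big(b+\sum_{i=1}^m\alpha_iK(x_i,\cdot)\Big)\le\epsilon .$$

This quantity is a lower bound for every method that outputs a kernel expansion on the sample, whatever loss or regularization it uses. Also $\mathrm{Span}_\epsilon\le\min(\mathrm{Lin}_\epsilon,\mathrm{Ker}_\epsilon)$, since the projection of a minimizer onto the span of the sample is a minimizer.

The letters $C,C_1,C_2,\dots$ denote absolute constants.

## 4. Preliminaries

Kamath et al. (2020) prove that

$$\mathrm{Lin}_\epsilon\le O(\mathrm{dc}_{\epsilon/2}/\epsilon^2),\qquad \mathrm{Ker}_\epsilon\le O(\mathrm{mc}_{\epsilon/2}^2/\epsilon^2),\qquad \mathrm{dc}_{\epsilon+\eta}\le \mathrm{mc}_\epsilon^2\cdot O(\ln(1/\eta)). \tag{3}$$

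By the last inequality, our lower bounds on $\mathrm{dc}_\epsilon$ also apply to $\mathrm{mc}^2_\epsilon$, up to constants depending on $\epsilon$. They apply to the sign-rank as well, since it is at least $\mathrm{dc}_\epsilon$.

The *Perceptron* with kernel $K$ starts from $f=0$. An example $(x,y)$ with $yf(x)\le0$ is a mistake, and causes the update $f\leftarrow f+yK(x,\cdot)$. If it makes at most $k$ mistakes on every sequence, then a uniformly chosen iterate from one pass over $m$ examples has expected error at most $k/m$.

Let $K$ be positive definite, and let $T$ be the set of distinct sample points. The *hard-margin SVM* returns the function of least norm in the Hilbert space of $K$ such that $h(t)f(t)\ge1$ on $T$. A function $f=\sum_{s\in T}\alpha_sK(s,\cdot)$ is this solution if and only if, for all $t\in T$,

$$h(t)f(t)\ge1,\qquad h(t)\alpha_t\ge0,\qquad \alpha_t\,(h(t)f(t)-1)=0. \tag{4}$$

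The *support vectors* are the points of $T$ with $h(t)f(t)=1$. If there are always at most $k$ of them, then among any $m+1$ examples at most $k$ change the solution when removed. By symmetry, the expected error on $m$ examples is then at most $k/(m+1)$ (Vapnik, 1998).

Our lower bounds for specific classes follow from one counting lemma, proved in Appendix A.1. Its first part is a version of the classical argument. Its second part treats the entries of the kernel as unknowns.

**Lemma 4.** *For each $\epsilon<1/2$ there is $c>0$ such that the following holds. Let $U_1,\dots,U_M$ be subsets of size $s\ge1/c$ of a set of $n\le M$ points of $\mathcal X$. Let $\mathcal H=\{h_1,\dots,h_M\}$ be a random class in which the values $h_j(x)$, for $j\le M$ and $x\in U_j$, are independent uniform signs. With probability at least $1-2e^{-cMs}$:*

1. *$\mathrm{dc}_\epsilon(\mathcal H)\ge cs$.*
2. *If $n^2\le cMs$, then $\mathrm{Span}_\epsilon(\mathcal H)\ge cs$.*

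## 5. Classes of Lines

An embedding into $\mathbb R^d$ stores $d$ numbers per point, while a kernel stores a number for each pair of points. A kernel should thus be most useful when a pair of points identifies a hypothesis.

**Definition 5.** $\mathcal H$ is a *class of lines* if any two of its members share at most one point. Distinct points are *collinear*, written $x\sim x'$, if some member contains both. The class is *triangle-free* if, for every $h\in\mathcal H$, each point outside $h$ is collinear with at most one point of $h$.

A class of lines has VC-dimension at most two, since a shattered triple would put some pair on two lines.

**Proposition 6.** *Fix $\epsilon<1/2$. There is $c>0$ such that for every sufficiently large prime $q$:*

1. *There is a class of lines on $N=q^2+q+1$ points with $\mathrm{dc}_\epsilon\ge cq$.*
2. *There is a triangle-free class on $N=q^3$ points with $\mathrm{dc}_\epsilon\ge cq$, in which each point lies on at least $26$ lines.*

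**Proof.** To *thin* a class, replace each line by an independent, uniformly random subset of it. The result is a class of lines. Thinning also preserves triangle-freeness, because it creates no collinear pairs, and a point deleted from a line is no longer collinear with any point of that line.

For the first claim, thin the projective plane of order $q$ and apply Lemma 4 with $M=n=N$ and $s=q+1$.

For the second claim we use the geometry of Wenger (1991). Its points are $\mathbb F_q^3$, and its lines are the $q^3$ affine lines with directions $(1,t,t^2)$, $t\in\mathbb F_q$. The sides of a triangle would have three distinct directions in a common plane, which the Vandermonde determinant excludes. Thin this class and apply Lemma 4 with $M=n=N$ and $s=q$. Before thinning, each point lies on $q$ lines. By a Chernoff bound, with probability tending to one every line keeps at least two points and every point keeps at least $26$ lines. ∎

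In particular, $\mathrm{dc}_\epsilon$ is not bounded in terms of the VC-dimension, a possibility also raised by Kamath et al. (2020).

## 6. Dimension-Independent Upper Bounds

We begin with the Perceptron, where the mechanism is easiest to see. We then turn to the SVM and to $\mathrm{Ker}_\epsilon$.

### 6.1 A Mistake Bound for the Perceptron

Represent a point by a constant feature and by the indicators of the lines through it: $\varphi(x)=(1,(\mathbf 1[x\in h])_{h\in\mathcal H})$. For distinct points of a class of lines, the resulting kernel is

$$\kappa(x,x')=1+\mathbf 1[x\sim x'].$$

**Theorem 7.** *Let $\mathcal H$ be triangle-free, with every point on at least $26$ lines. On any sequence labeled by some $h\in\mathcal H$, the Perceptron with the embedding $\varphi$ makes at most $14$ mistakes.*

**Proof.** Consider the run for as long as all mistakes occur at distinct points. Let $A$ and $B$ be the current numbers of mistakes on positive and on negative points.

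At a new negative point, triangle-freeness gives $f\le A-B+1$. A mistake there requires $B\le A+1$. Hence $B\le A+2$ at all times.

At a new positive point $x$ we have $f(x)=2A-B-n_x$, where $n_x$ counts the earlier negative mistakes collinear with $x$. A mistake there requires $n_x\ge A-2$. Each negative point is counted in $n_x$ for at most one positive $x$. A seventh positive mistake would thus be preceded by at least $1+2+3+4=10$ negative mistakes, while $B\le 8$ at that time. Therefore $A\le6$ and $B\le 8$.

Finally, at a point $x$ that has already caused a mistake, $h(x)f(x)\ge\|\varphi(x)\|^2-2\cdot13>0$. So no mistake is repeated. ∎

### 6.2 A Bound on the Number of Support Vectors

The SVM fits all examples at once, so it is affected by the diagonal of the kernel. We construct a kernel on which it behaves as if it read the sample in a fixed order. Identify $\mathcal X$ with $\{1,\dots,N\}$. For $T\subseteq\mathcal X$ and $h\in\mathcal H$, define recursively, for $t\in T$ in increasing order,

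$$g_t=\sum_{s\in T,\ s<t}\beta_s\,h(s)\,\kappa(s,t),\qquad \beta_t=(1-h(t)g_t)_+ . \tag{5}$$

This is a passive-aggressive update (Crammer et al., 2006) in which the squared norm of each example is replaced by one. The weights $\beta_t$ are non-negative integers. A step can overshoot, and the next lemma shows that the overshoots do not accumulate.

**Lemma 8.** *If $\mathcal H$ is triangle-free, then $\sum_{t\in T}\beta_t\le31$.*

**Proof.** At any stage, let $A$ and $B$ be the total weights of the processed positive and negative points, and let $b=A-B$. Let $\mu$ be the largest weight of a processed positive point, or zero if there is none.

For a positive $t$, let $n_t$ be the total weight of the earlier negative points collinear with $t$. For a negative $t$, at most one earlier positive point is collinear with it. Let $\pi_t$ be the weight of that point, or zero if there is none. In terms of the values just before step $t$,

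$$\beta_t=(1-A-b+n_t)_+\quad\text{if } t\in h,\qquad\qquad \beta_t\le(1+b+\pi_t)_+\quad\text{if } t\notin h .$$

A negative step with $\beta_t>0$ ends with $b\ge-1-\pi_t$, and positive steps do not decrease $b$. Thus $b\ge-1-\mu$ at all times.

Call a processed negative point *pending* if it is collinear with an unprocessed positive point of $T$. Let $W$ be the total weight of the pending points, and let $\Phi=W+(b+1)_+$. Initially $\Phi=1$. We consider the two kinds of steps.

- *A negative step.* If $t$ becomes pending, then $\pi_t=0$ by triangle-freeness. Hence $\beta_t\le(b+1)_+$, and $\Phi$ is unchanged. Otherwise $W$ is unchanged and $b$ does not increase, so $\Phi$ does not increase.
- *A positive step.* The earlier negative points collinear with $t$ cease to be pending, so $W$ decreases by $n_t$. If $\beta_t=0$, then $\Phi$ does not increase. If $\beta_t>0$, the new value of $b+1$ is $2-A+n_t$, so $\Phi$ increases by at most $(2-A)_+$.

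Each positive step with $\beta_t>0$ increases $A$ by at least one. Hence $\Phi\le1+2+1=4$ throughout, and so $n_t\le W\le4$. Every such step therefore satisfies

$$\beta_t\le 1-A+(1+\mu)+4=6+\mu-A .$$

Since $\mu\le A$, all positive points have weight at most $6$. It follows that $A+\beta_t\le6+\mu\le12$. At the end, $A\le12$ and $B=A-b\le12+1+6=19$. ∎

We now define the kernel. For a large constant $\Lambda$, let $\eta_t=\Lambda^{t-N-1}$ for $0\le t\le N$, and let $L=1/\eta_0$. Set

$$K(t,t)=L^t,\qquad K(s,t)=K(t,s)=L^s(1+\eta_t)\,\kappa(s,t)\quad\text{for } s<t. \tag{6}$$

The powers of $L$ make the influence of later points on earlier ones negligible. The factors $1+\eta_t$ push points with $h(t)g_t=1$ strictly off the margin.

**Theorem 9.** *There is an absolute constant $\Lambda$ such that for every triangle-free $\mathcal H$, the kernel in Equation (6) is positive definite, and the hard-margin SVM has at most $31$ support vectors on every sample labeled by a member of $\mathcal H$.*

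**Proof.** After normalizing $K$ to have a unit diagonal, its $(s,t)$ entry is at most $4L^{-|s-t|/2}$. The off-diagonal entries of a row then sum to at most $8/(\sqrt L-1)$, which is less than one for large $\Lambda$. So $K$ is positive definite.

Fix $h$ and the set $T$ of sample points. Let $I=\{t\in T:\beta_t>0\}$, and let $\bar z_t=h(t)\beta_t$ for $t\in I$. By Lemma 8, $|I|\le31$ and $\|\bar z\|_\infty\le31$. Let $\bar M$ be the lower-triangular $I\times I$ matrix with a unit diagonal and with $\bar M_{ts}=\kappa(s,t)$ for $s<t$. Equation (5) says that $\bar M\bar z=(h(t))_{t\in I}$.

Let $f=\sum_{s\in I}z_sL^{-s}K(s,\cdot)$ be the unique function of this form that equals $h$ on $I$. We show that $f$ satisfies Equation (4). Observe that

$$L^{-s}K(s,t)=(1+\eta_t)\kappa(s,t)\ \text{ for } s<t,\qquad 0<L^{-s}K(s,t)\le4\eta_0\ \text{ for } s>t. \tag{7}$$

Thus $(\bar M+E)z=\bar M\bar z$ for a matrix $E$ with $|E_{ts}|\le4\eta_t$. Equivalently, $z-\bar z=-\bar M^{-1}Ez$.

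The matrix $\bar M^{-1}$ is lower-triangular, and its entries are bounded by an absolute constant because $|I|\le31$. Since $\eta_t$ increases with $t$, we get $|z_t-\bar z_t|\le C_1\eta_t\|z\|_\infty$. As $\eta_t\le1/\Lambda$, taking $\Lambda\ge2C_1$ gives $\|z\|_\infty\le62$. Hence

$$|z_t-\bar z_t|\le C_2\eta_t\qquad\text{for all } t\in I. \tag{8}$$

For $\Lambda>C_2$ this implies $h(t)z_t>0$ on $I$, since $h(t)\bar z_t\ge1$.

Now let $t\in T\setminus I$, so that $h(t)g_t\ge1$. By Equations (7) and (8),

$$h(t)f(t)\ge(1+\eta_t)(1-C_3\eta_{t-1})-C_3\eta_0\ge1+\eta_t-3C_3\eta_{t-1}.$$

This exceeds one when $\Lambda>3C_3$. Thus $f$ is the SVM solution, and its set of support vectors is exactly $I$. ∎

### 6.3 An Upper Bound for All Margin-Error Minimizers

To bound $\mathrm{Ker}_\epsilon$ we must control every minimizer of the margin error. We use a random embedding, which works for any class of lines. Fix $\rho\in(0,1/4)$ and set

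$$r=\lceil\rho^{-3}\rceil,\quad k=\lceil (r/\rho)\ln(1/\rho)\rceil,\quad m=\lceil k/\rho^2\rceil,\quad Q=12\rho\sqrt m,\quad \delta=\frac1{16\sqrt N}.$$

Independently, declare each point a *key* with probability $\rho$, and *ordinary* otherwise. Give each point and each line an independent uniform color from $\{1,\dots,r\}$. For a key $p$ and an ordinary $x$, let $J(p,x)=1$ if there is a line through $p$ and $x$ and it has the color of $p$. Otherwise let $J(p,x)=0$. Embed $\mathcal X$ into $\mathbb R^{\mathcal X}\oplus\mathbb R^{\mathcal X\cup\{0\}}$ by

$$\varphi(p)=(e_p,\,0)\ \text{ for a key } p,\qquad \varphi(x)=\Big(4\sum_{p\text{ key}}J(p,x)e_p,\ \frac Q\delta(e_0+e_x)\Big)\ \text{ for an ordinary } x,$$

and take $R=\sqrt{1+\delta^2}$.

Fix the target $h$, and say that $w$ *fits* $x$ if $h(x)\langle w,\varphi(x)\rangle>1$. For a key $p$, a vector $v\in\mathbb R^{\mathcal X\cup\{0\}}$ and an ordinary $x$, let

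$$g_{p,v}(x)=4h(p)J(p,x)+v_0+v_x .$$

Let $T$ be the set of sample points, and let $F_p$ be the set of ordinary $x\in T$ with $4h(p)J(p,x)-2\ne2h(x)$.

**Lemma 10.** *Let $p$ be a key.*

1. *If $\|w\|\le R$ and $w$ fits $p$, then there is $v$ with $\|v\|\le Q$ such that $|\langle w,\varphi(x)\rangle-g_{p,v}(x)|\le1/4$ for all ordinary $x$.*
2. *If $|F_p|\le2\rho^2m$, then some $w$ with $\|w\|\le R$ fits $p$ and all ordinary points of $T$.*

**Proof.** Write $w=(u,\delta v/Q)$. If $w$ fits $p$, then $h(p)u_p>1$. Hence $\|v\|\le Q$, and

$$\|u-h(p)e_p\|^2=\|u\|^2-2h(p)u_p+1\le\delta^2 .$$

The first component of $\varphi(x)$ has norm at most $4\sqrt N$, which gives the first claim.

For the second claim, set $v_0=-2$. For $x\in F_p$ choose $v_x$ so that $g_{p,v}(x)=2h(x)$, and set the other coordinates to zero. Then $g_{p,v}=2h$ on all ordinary points of $T$. Since $|v_x|\le8$ and $\rho^2m\ge1$, we have $\|v\|^2\le4+128\rho^2m<Q^2$. Take $u=(1+\tau)h(p)e_p$ with a sufficiently small $\tau>0$. ∎

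**Theorem 11.** *For every class of lines $\mathcal H$ and every $\epsilon\in(0,1/2)$, $\mathrm{Ker}_\epsilon(\mathcal H)\le C\epsilon^{-6}\ln(1/\epsilon)$.*

**Proof.** Fix $D$ and $h$. Let $\mathcal E_1$ be the event that $T$ contains a key $p$ with $|F_p|\le2\rho^2m$. Let $\mathcal E_2$ be the event that $T$ contains no key and $|T|<k$. We first show that, given $S$, one of these events holds with probability at least $1-2\rho$.

If $|T\cap h|\ge k$, let $p$ be the first key in $T\cap h$ that has the color of $h$. It exists except with probability at most $(1-\rho/r)^k\le\rho$, and then $F_p\cap h$ is empty. If $|T\cap h|<k$, let $p$ be the first key in $T$. Except with probability at most $(1-\rho)^k\le\rho$, either $p$ exists or $\mathcal E_2$ holds. In both cases $|F_p\cap h|\le k\le\rho^2m$.

A point $x\notin h$ belongs to $F_p$ only if the line through $p$ and $x$ has the color of $p$. That line is not $h$, so its color played no role in the choice of $p$. The expectation of $|F_p\setminus h|$ is therefore at most $m/r\le\rho^3m$. By Markov's inequality, $|F_p\setminus h|\le\rho^2m$ except with probability $\rho$. This proves the claim. We now treat the two events.

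*Case I: $\mathcal E_2$ holds.* Take $u=0$, $v_x=2h(x)$ on $T$, and $v=0$ elsewhere. This vector has norm at most $\delta$ and fits all of $T$. So every minimizer has error at most $D(\mathcal X\setminus T)$. If $|T|<k$ and a fresh point $x_{m+1}$ falls outside $T$, then $m+1$ is one of at most $k$ indices whose point appears exactly once in $x_1,\dots,x_{m+1}$. By symmetry, this case contributes at most $k/(m+1)\le\rho$ to the expected error.

*Case II: $\mathcal E_1$ holds.* Let $Z$ be the number of indices $i$ for which $x_i$ is a key. By the second part of Lemma 10, any minimizer $w$ has fewer than $Z$ margin errors. Thus it fits some key $x_i$. Let $v$ be the vector provided by the first part.

Let $\psi$ equal one on $(-\infty,1/4]$, equal zero on $[3/4,\infty)$, and be linear in between. Define $\lambda_{p,v}(x)=\psi(h(x)g_{p,v}(x))$ on ordinary points, and $\lambda_{p,v}=0$ on keys. On ordinary points, $\lambda_{x_i,v}$ is at least the error indicator of $w$ and at most its margin-error indicator. Hence

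$$\mathrm{err}_{D,h}(w)\le D(\text{keys})+\frac Z{m-1}+\Delta_i,\qquad \Delta_i=\sup_{\|v\|\le Q}\Big(\mathbb E_D\lambda_{x_i,v}-\frac1{m-1}\sum_{j\ne i}\lambda_{x_i,v}(x_j)\Big).$$

The first two terms have total expectation at most $3\rho$.

To bound $\Delta_i$, condition only on the keys, the colors and $x_i$. The function $\psi$ is $2$-Lipschitz, and $\|e_0+e_x\|=\sqrt2$. Symmetrization, contraction and the Rademacher bound for a Euclidean ball (Shalev-Shwartz and Ben-David, 2014, Chapter 26) give

$$\mathbb E\Delta_i\le\frac{4\sqrt2\,Q}{\sqrt{m-1}}\le96\rho .$$

By McDiarmid's inequality and a union bound, $\Delta_i\le97\rho$ for all keys $x_i$, except with probability $me^{-2(m-1)\rho^2}$. Since $m\ge\rho^{-6}$, this probability is at most $me^{-m\rho^2}\le2/(m\rho^4)\le\rho$.

Adding all contributions, the expected error of the worst minimizer is at most $(2+1+3+97+1)\rho$. Set $\rho=\epsilon/104$. ∎

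Combining Proposition 6 with Theorems 7, 9 and 11 gives Equations (1) and (2).

**Corollary 12 (Separation).** *Fix $\epsilon\in(0,1/2)$. Each of the following exists for infinitely many $N$:*

1. *A class with $\mathrm{dc}_\epsilon,\mathrm{mc}_\epsilon^2\ge\Omega(N^{1/3})$, on which the Perceptron makes at most $14$ mistakes and the hard-margin SVM has expected error at most $31/(m+1)$, each with one fixed kernel.*
2. *A class with $\mathrm{dc}_\epsilon,\mathrm{mc}_\epsilon^2\ge\Omega(\sqrt N)$ and $\mathrm{Ker}_\epsilon\le C\epsilon^{-6}\ln(1/\epsilon)$.*

## 7. Lower Bounds Based on the Dimension

Theorem 9 relies on the choice of one particular separator. Theorem 11 relies on a random embedding together with a binding norm constraint. We now show that in two settings without these devices, learning does require a low dimension.

### 7.1 A Lower Bound for Linear Learning

The following theorem matches the first bound in Equation (3), up to the dependence on $\epsilon$.

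**Theorem 13.** *For every class on a finite domain, $\mathrm{dc}_{3\epsilon}(\mathcal H)\le\mathrm{Lin}_\epsilon(\mathcal H)$.*

**Proof.** Let the random embedding $\varphi$ attain $m=\mathrm{Lin}_\epsilon(\mathcal H)$. For $\mathbf x\in\mathcal X^m$, let $V_{\mathbf x}$ be the span of its embedded points.

Fix $\varphi$, a sample with points $\mathbf x$, and a minimizer $w$. Since $\mathcal X$ is finite, there is $u\perp V_{\mathbf x}$ such that $\langle u,\varphi(x)\rangle\ne0$ whenever $\varphi(x)\notin V_{\mathbf x}$. Both $w+tu$ and $w-tu$ are minimizers. For large $t$, each point embedded outside $V_{\mathbf x}$ is misclassified by one of them. It follows that for every $D$,

$$\mathbb P_{\varphi,\ \mathbf x\sim D^m,\ x\sim D}[\varphi(x)\notin V_{\mathbf x}]\le2\epsilon .$$

Consider the finite game in which one player picks $\mathbf x$, the other picks $x$, and the first pays $\mathbb P_\varphi[\varphi(x)\notin V_{\mathbf x}]$. By the minimax theorem, there is one distribution $\nu$ on $\mathcal X^m$ such that $\mathbb P_{\varphi,\,\mathbf x\sim\nu}[\varphi(x)\notin V_{\mathbf x}]\le2\epsilon$ for every $x$.

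Draw $\varphi$ and $\mathbf x\sim\nu$ independently, and project $\varphi$ onto $V_{\mathbf x}$. This random embedding has dimension at most $m$. For any $D$, it differs from $\varphi$ on a set of expected mass at most $2\epsilon$. Since $\mathbb E_\varphi\inf_w\mathrm{err}_{D,h}(w)\le\epsilon$, the claim follows. ∎

### 7.2 A Lower Bound for a Fixed Separating Kernel

With a norm constraint, the embedding need only be close to a low-dimensional subspace. The next lemma, proved in Appendix A.2, provides such a subspace.

**Lemma 14.** *Suppose that for every $2m$ distinct points, the Gram matrix of their embeddings has smallest eigenvalue at most $2m$. Then there is a subspace $V$ of dimension less than $16m$ such that every $\varphi(x)$ is within distance $\sqrt{32m}$ of $V$.*

**Theorem 15.** *Let $\varphi$ be a fixed embedding such that for each $h\in\mathcal H$, some $w_h$ with $\|w_h\|\le R$ has no margin errors on $\mathcal X$. Suppose that for all $D$ and $h$, the worst margin-error minimizer in this ball has expected error below $1/2$ on $m$ examples. Then $\mathrm{dc}_\epsilon(\mathcal H)\le Cm\ln(1/\epsilon)$ for all $\epsilon\in(0,1/2)$.*

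**Proof.** Rescale so that $R=1$. We verify the assumption of Lemma 14 by the argument of Sabato et al. (2013, Section 7). Suppose that $2m$ points have a Gram matrix $G$ with $\lambda_{\min}(G)>2m$. Any labeling $y$ of them is interpolated by a vector of squared norm $y^TG^{-1}y<1$. It is therefore realized without margin errors in the unit ball. Let $D$ be uniform on these points. For every sample, some minimizer is wrong on all unseen points of the support, and has error at least $1/2$. This is a contradiction.

Let $P$ be the projection onto the subspace given by Lemma 14. Let $\Gamma$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. Map

$$x\mapsto(P\varphi(x),\ \Gamma(I-P)\varphi(x)),\qquad w_h\mapsto(Pw_h,\ \Gamma(I-P)w_h).$$

For unit vectors $u,v$ and $\tau\in(0,1/2)$, we have $|\langle\Gamma u,\Gamma v\rangle-\langle u,v\rangle|\le\tau$ except with probability $4e^{-\tau^2d/C_1}$ (Arriaga and Vempala, 2006). Take $\tau=1/\sqrt{32m}$ and $d=\lceil32C_1m\ln(4/\epsilon)\rceil$. For each $h$ and $x$, with probability at least $1-\epsilon$ the inner product changes by at most one, and so keeps its sign. ∎

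## 8. On the Limitations of Arbitrary Kernel Methods

We have seen that dimension lower bounds do not limit kernel methods in general. We now find the true limit for sparse random classes.

Fix $a\in(0,1)$ and let $p=N^{-a}$. Let $\mathcal H=\{h_1,\dots,h_N\}$, where each $h_j$ contains each point independently with probability $p$. Write $\xi_{jx}=\mathbf 1[x\in h_j]-p$. For distinct points $x_1,\dots,x_t$ and signs $y_1,\dots,y_t$, let

$$Z_j=\sum_{i\ne l}y_iy_l\,\xi_{jx_i}\xi_{jx_l}.$$

The following lemma bounds the interference from hypotheses other than the target. Its proof appears in Appendix A.3.

**Lemma 16.** *There is an integer $t$ with $20<t\le C(1+Np^2)\ln N$ such that, with probability tending to one as $N\to\infty$, we have $\sum_{j\ne j_0}Z_j>-t^2/10$ for all $j_0$, all distinct $x_1,\dots,x_t$ and all signs.*

**Theorem 17.** *Fix $a\in(0,1)$ and $\epsilon\in(0,1/2)$. With probability tending to one, $\mathcal H$ has VC-dimension less than $2\lceil3/a\rceil$, its dimension complexity is $\mathrm{dc}_\epsilon(\mathcal H)=\Theta(Np)$, and*

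$$\Omega(1+Np^2)\le\mathrm{Span}_\epsilon(\mathcal H)\le O\big((1+Np^2)\ln N\big). \tag{9}$$

*The upper bound is attained by the Perceptron. The implied constants depend only on $\epsilon$.*

**Proof.** Let $r=\lceil3/a\rceil$. A shattered set of size $2r$ yields $r$ points that are common to $r$ hypotheses. The probability of such a configuration is at most $N^{2r}p^{r^2}\le N^{-r}$.

By a Chernoff bound, all hypotheses have at most $2Np$ points with probability tending to one. A set of $s$ points on the real line is the positive set, within the domain, of a polynomial of degree $2s$. Hence $\mathrm{dc}_\epsilon\le4Np+1$.

For the lower bounds, generate $h_j$ as a uniformly random subset of a random set $U_j'$ of density $2p$, and condition on the sets $U'_j$. With probability tending to one, each $U_j'$ contains a subset $U_j$ of size $\lfloor Np\rfloor$. The first part of Lemma 4 then gives $\mathrm{dc}_\epsilon\ge\Omega(Np)$.

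The lower bound in Equation (9) is trivial for $a\ge1/2$, so assume $a<1/2$. With $c$ as in Lemma 4, fix a set of $n=\lfloor cNp/2\rfloor$ points in advance, and let $s=\lfloor np\rfloor$. Since $np$ grows polynomially in $N$, with probability tending to one each $U_j'$ has at least $s$ points in this set. Moreover, $n^2\le cNnp/2\le cNs$. The second part of Lemma 4 gives $\mathrm{Span}_\epsilon\ge cs=\Omega(Np^2)$.

For the upper bound, run the Perceptron with the positive definite kernel

$$K(x,x')=1+\sum_{j=1}^N\xi_{jx}\xi_{jx'}+N(N+1)\mathbf 1[x=x'].$$

Its off-diagonal entries are at most $N+1$ in absolute value, so no point causes two mistakes. Suppose that on the target $h_{j_0}$ there are mistakes at $x_1,\dots,x_t$, with labels $y_1,\dots,y_t$, where $t$ is given by Lemma 16. Summing the mistake conditions gives $\sum_{i\ne l}y_iy_lK(x_i,x_l)\le0$.

Let $Y=\sum_iy_i$ and $Y'=\sum_iy_i\xi_{j_0x_i}$. Since $y_i=2\xi_{j_0x_i}+2p-1$, we have $t=2Y'+(2p-1)Y$. By the Cauchy–Schwarz inequality, $Y^2+Y'^2\ge t^2/5$. Therefore

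$$\sum_{i\ne l}y_iy_lK(x_i,x_l)\ge (Y^2-t)+(Y'^2-t)+\sum_{j\ne j_0}Z_j>\frac{t^2}{10}-2t>0,$$

a contradiction. The Perceptron thus makes fewer than $t$ mistakes, and $\mathrm{Span}_\epsilon\le\lceil t/\epsilon\rceil$. ∎

## 9. Conclusions

Theorem 13 and Corollary 12 answer the question of Kamath et al. (2020) for classification on finite domains. Probabilistic dimension complexity characterizes linear learning. Neither it nor the margin complexity gives a lower bound on kernel learning, on the SVM, or on the Perceptron. Two examples illustrate the consequences.

**Example 1 (Maximizing the margin versus attaining it).** Take the triangle-free class of Proposition 6 and the kernel of Equation (6). Fix any radius $R$ at which every hypothesis is realized without margin errors. By Theorem 15, the worst margin-error minimizer needs $\Omega(N^{1/3})$ examples to beat random guessing under all distributions. With the same kernel, the minimum-norm separator reaches error $\epsilon$ from $\lceil 31/\epsilon\rceil$ examples.

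**Example 2 (Three different sample complexities).** For $a=1/4$, the class in Theorem 17 is learned from $O(1)$ examples by empirical risk minimization over the class itself. The best kernel method needs $\tilde\Theta(N^{1/2})$ examples. By Theorem 13, linear learning to a small constant error needs $\Theta(N^{3/4})$. For small $a$, every kernel method needs $\Omega(N^{1-2a})$ examples at constant VC-dimension. The non-universality suggested by Ben-David et al. (2002) thus holds for the algorithms themselves, although at a different rate from the one that the dimension predicts.

The kernel in Theorem 9 has a very large dynamic range, and the embedding in Theorem 11 needs a finely tuned radius. The Perceptron results have neither drawback. We do not know whether the SVM admits a similar separation with kernel entries of polylogarithmically many bits, or whether the logarithm in Equation (9) is needed for $a<1/2$. The corresponding questions for the hinge loss and the squared loss are not treated here.

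## Appendix A. Proofs Omitted from the Text

### A.1 Proof of Lemma 4

Let $E=Ms$ be the number of pairs $(j,x)$ with $x\in U_j$. Let $D_j$ be uniform on $U_j$, and let $d=\lfloor cs\rfloor\ge1$. We assume $c\le1/4$.

Suppose that $\mathrm{dc}_\epsilon\le d$. Averaging Definition 1 over the pairs $(D_j,h_j)$ yields one embedding into $\mathbb R^d$ and vectors $w_j$ such that $\langle w_j,\varphi(x)\rangle$ errs on at most $\epsilon E$ pairs. These $E$ predictions are quadratic polynomials in $d(M+n)\le2cE$ real variables.

Suppose instead that $\mathrm{Span}_\epsilon\le d$ and $n^2\le cE$. The same averaging yields one function $K$, sets $T_j\subseteq U_j$ of size $d$, and coefficients such that $b_j+\sum_{z\in T_j}\alpha_{jz}K(z,x)$ errs on at most $\epsilon E$ pairs. There are $\binom sd^M\le(e/c)^{cE}$ choices of the sets. For each choice, the predictions are quadratic polynomials in $n^2+M(d+1)\le3cE$ variables.

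In either case, add one further variable to all the polynomials. A small positive value of it removes zero predictions and creates no new errors. We now have at most $4cE$ variables.

Warren (1968) proved that $E$ polynomials of degree at most two in $v\le E$ variables realize at most $(8eE/v)^v$ sign vectors in $\{\pm1\}^E$. So in each case the random labels are within Hamming distance $\epsilon E$ of a fixed set of at most

$$(e/c)^{cE}(2e/c)^{4cE}\le(2e/c)^{5cE}$$

sign vectors. By Hoeffding's inequality, this has probability at most $(2e/c)^{5cE}\exp(-2(1/2-\epsilon)^2E)$. For a sufficiently small $c$, this is at most $e^{-cE}$. ∎

### A.2 Proof of Lemma 14

We use the restricted invertibility theorem in the form of Spielman and Srivastava (2012). For a non-zero $n\times n$ matrix $A$ and $\theta\in(0,1)$, there are $\lfloor\theta^2\|A\|_F^2/\|A\|^2\rfloor$ columns of $A$ whose Gram matrix has smallest eigenvalue at least $(1-\theta)^2\|A\|_F^2/n$.

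Let $n=16m$. If $\varphi(\mathcal X)$ spans fewer than $n$ dimensions, take $V$ to be its span. Otherwise choose $n$ points whose Gram matrix $G$ has the largest determinant. Let $d_i$ be the distance of the $i$-th embedded point from the span $V_i$ of the others. Let $d=\min_id_i$, and let $V$ be the corresponding span. Replacing the $i$-th point by $x$ multiplies the determinant by $\mathrm{dist}(\varphi(x),V_i)^2/d_i^2$. By maximality, every $\varphi(x)$ is within distance $d$ of $V$.

We have $\mathrm{trace}(G^{-1})=\sum_id_i^{-2}\le n/d^2$. Thus at least $n/2$ eigenvalues of $G$ are at least $d^2/2$, and $G\succeq(d^2/2)\Pi$ for an orthogonal projection $\Pi$ of rank $n/2$. Restricted invertibility with $A=\Pi$ and $\theta=1/2$ gives a principal submatrix of $\Pi$ of order $n/8=2m$ whose smallest eigenvalue is at least $1/8$. The same submatrix of $G$ has smallest eigenvalue at least $d^2/16$. By the assumption of the lemma, $d^2\le32m$. ∎

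### A.3 Proof of Lemma 16

Let $\lambda=1/(2000(1+Np^2))$ and $t=\lceil80\ln(N)/\lambda\rceil$. For large $N$ we have $p\le1/2$ and $\lambda tp\le1$. Fix the points and the signs. The variables $Z_j$ are independent and have mean zero.

Fix $j$, and write $Z=Z_j$, $\xi_i=\xi_{jx_i}$ and $W=\sum_i\xi_i^2$. Since $Z=(\sum_iy_i\xi_i)^2-W\ge-W$, Taylor's formula gives

$$\mathbb Ee^{-\lambda Z}\le1+\frac{\lambda^2}2\,\mathbb E[Z^2e^{\lambda W}].$$

Also, $\mathbb Ee^{\lambda W}\le(1+2\lambda p)^t\le e^2$.

Let $\mathbb E'$ denote expectation under the law with density proportional to $e^{\lambda W}$. Under this law the variables $\xi_i+p$ are still independent Bernoulli variables, with a mean in $[p,pe^\lambda]$. Hence $\theta=\mathbb E'\xi_i$ lies in $[0,2\lambda p]$, and $\mathbb E'\xi_i^2\le2p$. In particular, $t\theta^2\le p$. Expanding $Z^2$ according to whether two index pairs share two, one or no indices,

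$$\mathbb E'Z^2\le2t^2(2p)^2+4t^3(2p)\theta^2+t^4\theta^4\le17t^2p^2 .$$

It follows that $\mathbb Ee^{-\lambda Z}\le\exp(63\lambda^2t^2p^2)$. By Markov's inequality,

$$\mathbb P\Big[\sum_{j\ne j_0}Z_j\le-\frac{t^2}{10}\Big]\le\exp\Big(-\frac{\lambda t^2}{10}+63\lambda^2t^2Np^2\Big)\le e^{-\lambda t^2/20}\le N^{-4t}.$$

There are at most $N(2N)^t\le N^{3t}$ choices of $j_0$, the points and the signs. A union bound completes the proof. ∎
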